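\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FG}{\mathcal{FG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Recurrence and universal portfolios]{Recurrence and universal portfolios\\in stochastic portfolio theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wong showed that a version of Cover's portfolio matches the growth rate of the best functionally generated portfolio when the market weights have an absolutely continuous long run distribution. We ask how far this stability hypothesis can be relaxed, in markets whose relative log returns are bounded and have bounded conditional densities. A single Cover portfolio is universal whenever the logarithmic market weights have sublinear range. If a constant-weighted portfolio with positive weights is log-optimal, sublinear range is also necessary, for every strategy. When in addition the returns are i.i.d.\ and the stocks have equal growth rates, universality is therefore possible for two or three stocks and impossible for four or more. The optimal expected regret then has order $t^{2/3}$, $t\sqrt{\log\log t/\log t}$ and $t$ respectively. The rate for three stocks rests on an estimate of Ajtai--Koml\'os--Tusn\'ady type for gradients of convex functions in the plane.
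\end{abstract}

\maketitle

\section{Introduction}
An investor divides her capital among $n\ge2$ stocks at times $t=0,1,2,\ldots$, without short sales. Her \emph{regret} with respect to a family of portfolios is the logarithm of the ratio between the wealth of the best member, chosen in hindsight, and her own wealth. Her strategy is \emph{universal} if the regret is at most $o(t)$. This paper concerns the markets in which universality is possible for the family of functionally generated portfolios.

\subsection{Stochastic portfolio theory}
Let $\mu(t)$ be the vector of market weights, a point of the open unit simplex $\Delta_n$. A \emph{strategy} is an adapted sequence $\pi(t)$ in the closed simplex $\overline\Delta_n$. Its value relative to the market is
\[
V_\pi(t)=\prod_{s<t}\ \sum_{i=1}^n\pi_i(s)\frac{\mu_i(s+1)}{\mu_i(s)}.
\]
A map $\pi:\Delta_n\to\overline\Delta_n$ defines the strategy $\pi(\mu(t))$. The map is \emph{functionally generated} if there is a concave function $\Phi:\Delta_n\to(0,\infty)$ with
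\begin{equation}\label{eq:fg}
\sum_{i=1}^n\pi_i(p)\frac{q_i}{p_i}\ge\frac{\Phi(q)}{\Phi(p)},\qquad p,q\in\Delta_n .
\end{equation}
These portfolios were introduced by Fernholz \cite{F02}, and the formulation \eqref{eq:fg} is that of Pal and Wong \cite{PW16}. We write $\FG$ for the family, which includes the constant-weighted portfolios, and put $V^*(t)=\sup_{\pi\in\FG}V_\pi(t)$.

\subsection{Universal portfolio theory}
Given an initial distribution $\nu_0$ on a family of portfolios, \emph{Cover's portfolio} $\widehat\pi$ invests the amount $\nu_0(d\pi)$ in each $\pi$ and leaves it there. Its value is $\widehat V(t)=\int V_\pi(t)\,d\nu_0(\pi)$. Cover \cite{C91} proved universality for the constant-weighted family. Wong \cite[Theorem 1.3]{W15} proved it for $\FG$, assuming that relative returns are bounded and that the empirical measures of the pairs $(\mu(s),\mu(s+1))$ converge to an absolutely continuous law on $\Delta_n\times\Delta_n$.

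Later results restrict either the family or the market. Cuchiero, Schachermayer and Wong \cite{CSW19} obtain universality on every path for maps with a fixed Lipschitz constant on the simplex. In continuous time they, and Allan, Cuchiero, Liu and Pr\"omel \cite{ACLP23}, work with bounded subsets of H\"older spaces. Bhatt, Ryu and Kim \cite{BRK22} allow discontinuous rules of finite Natarajan dimension, driven by stationary side information.

None of these results decides whether $\FG$ can be tracked when returns are i.i.d. In that model the weights spend most of their time near the boundary of the simplex, so Wong's hypothesis fails. Near the boundary, $\FG$ is also much richer than a Lipschitz class.

\subsection{Summary of main results}
Put $d=n-1$ and use the coordinates
\[
x(t)=\Big(\log\frac{\mu_i(t)}{\mu_n(t)}\Big)_{1\le i\le d}\in\R^d,\qquad \xi(t)=x(t)-x(t-1).
\]
We call the market \emph{noisy} if the increments $\xi(t)$ are uniformly bounded and have uniformly bounded conditional densities given the past (Assumption \ref{ass:noise}). No stationarity or Markov property is required.

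\begin{definition}
A \emph{cell} is a cube $z+[0,1)^d$ with $z\in\Z^d$. The \emph{range} $R(t)$ is the number of cells visited by $x(0),\ldots,x(t-1)$.
\end{definition}

Our first result identifies the range as the quantity that governs universality.

\begin{theorem}\label{thm:range}
For each $n\ge2$ there is an initial distribution $\nu_0$ on $\FG$ such that the following holds in every noisy market, with constants $c,C>0$ that may depend on the market.
\begin{itemize}
\item[(i)] (Sufficiency) There is a finite random variable $\Xi$ such that almost surely, for all $t\ge1$,
\[
\log\frac{V^*(t)}{\widehat V(t)}\le Ct\Big(\frac{R(t)}t\Big)^{1/n}+\Xi .
\]
\item[(ii)] (Necessity) Suppose that a constant-weighted portfolio $b\in\Delta_n$ is log-optimal (Assumption \ref{ass:b}). Then the value $V$ of any strategy satisfies, almost surely,
\[
\log\frac{V^*(t)}{V(t)}\ge ct\Big(\frac{R(t)}t\Big)^2-o(t).
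\]
\end{itemize}
\end{theorem}

In the setting of (ii), up to null sets, Cover's portfolio is thus universal on the event $\{R(t)/t\to0\}$, and no strategy is universal outside it. For i.i.d.\ returns this becomes P\'olya's dichotomy between recurrence and transience, and we can find the exact order of the regret. Let
\[
\Reg(t)=\inf\E\log\frac{V^*(t)}{V(t)},
\]
where the infimum is over all strategies, including those that use the law of the market.

\begin{theorem}\label{thm:iid}
Let the $\xi(t)$ be i.i.d.\ with bounded support and bounded density, and use the filtration they generate. Suppose that the log-optimal portfolio has positive weights. Then, as $t\to\infty$,
\[
\Reg(t)\asymp
\begin{cases}
t^{2/3}&\text{if } n=2\text{ and }\E\xi(1)=0,\\[1mm]
t\sqrt{\dfrac{\log\log t}{\log t}}&\text{if } n=3\text{ and }\E\xi(1)=0,\\[3mm]
t&\text{if } n\ge4\text{ or }\E\xi(1)\ne0.
\end{cases}
\]
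The Cover portfolio of Theorem \ref{thm:range} has expected regret $\Reg(t)+O(\log t)$, and in the first two cases it is almost surely universal. In the third case there is $c>0$ such that every strategy satisfies $\liminf_{t}\frac1t\log(V^*(t)/V(t))\ge c$ almost surely.
\end{theorem}

For example, let the log returns of all stocks in all periods be independent and uniform on $[-1,1]$. Equal weights are log-optimal by symmetry. Wong's universality conclusion extends to this market for three stocks. For four stocks it fails, whatever initial distribution or other algorithm is used. The investor has no difficulty in finding the log-optimal portfolio here. The obstacle is that the best member of $\FG$ in hindsight fits the noise in every region that is visited only a few times.

The case $n=3$ is critical in two ways: the planar walk is barely recurrent, and the entropy integral for gradients of planar convex functions diverges logarithmically. The second difficulty is resolved by the next theorem. Let $Q_0=[-\frac12,\frac12]^2$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(Q_0;\R^2)$.

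\begin{theorem}\label{thm:convex}
Let $H\ge2$. Let $W$ be a random element of $L^2(Q_0;\R^2)$ such that $|W|\le H$ and $\E e^{\langle v,W\rangle}\le e^{\|v\|_2^2/2}$ for every $v\in L^2(Q_0;\R^2)$. Then
\[
\E\sup_f\,\langle\nabla f,W\rangle\le C\sqrt{\log H},
\]
where $C$ is absolute and $f$ ranges over the convex functions on $\R^2$ with $|\nabla f|\le1$ a.e.\ on $4Q_0$.
\end{theorem}

For Lipschitz test functions, the exponent $1/2$ of the logarithm is that of the Ajtai--Koml\'os--Tusn\'ady theorem \cite{AKT84}. The gradient of a convex function can jump. It has bounded variation, but that property alone leads to the Leighton--Shor exponent $3/4$; see \cite{LS89} and \cite[Chapter 4]{T14}. We recover $1/2$ by writing $\nabla f$ as an absolutely convergent sum of affine images of Lipschitz maps restricted to triangles.

Several ideas come from elsewhere. Bounded conditional densities are the standard hypothesis of smoothed online learning \cite{HRS21}, where the reference measure is finite. A sublinear number of visited sets appears as a condition for online learnability in the work of Hanneke \cite{H21}. The exponent $1/3$ for monotone functions, which underlies the case $n=2$, is familiar from isotonic regression \cite{KKM16}.

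\section{Market model and exponential coordinates}\label{sec:prelim}
\subsection{Assumptions}
The market weights are adapted to a filtration $(\mathcal F_t)$, and $\mu(0)$ is deterministic. We write $\E_t$ for conditional expectation given $\mathcal F_t$.

\begin{assumption}\label{ass:noise}
There is an integer $M\ge1$ such that, for all $t\geq 0$, we have $|\xi(t+1)|_\infty\le M$ and the conditional law of $\xi(t+1)$ given $\mathcal F_t$ has a density bounded by $M$.
\end{assumption}

This is in force throughout. The next assumption is used only where stated.

\begin{assumption}\label{ass:b}
There is a deterministic $b\in\Delta_n$ which, for every $t$, almost surely maximizes $a\mapsto\E_t\log\sum_ia_i\mu_i(t+1)/\mu_i(t)$ over $\overline\Delta_n$.
\end{assumption}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, $M$, $\mu(0)$ and $b$, and in Section \ref{sec:walk} on the law of $\xi(1)$. The compactness argument of \cite[Lemma 4.5]{W15} shows that $V^*(t)$ is upper semicontinuous on the set of paths with distinct states. This set has probability one, so $V^*(t)$ is a random variable.

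\subsection{Functionally generated portfolios}
We now identify a portfolio vector with its first $d$ components and regard portfolio maps as functions of $x\in\R^d$. For a portfolio vector $a$, put
\[
\ell(a,v)=\log\Big(1+\sum_{i\le d}a_i(e^{v_i}-1)\Big),\qquad v\in\R^d.
\]
If $p,q$ have coordinates $x,y$, then $\sum_{i\le n}a_iq_i/p_i=(q_n/p_n)e^{\ell(a,y-x)}$. With $\varphi(x)=\log(\Phi(p)/p_n)$, inequality \eqref{eq:fg} becomes
\begin{equation}\label{eq:fgx}
\varphi(y)-\varphi(x)\le\ell(\pi(x),y-x),\qquad x,y\in\R^d .
\end{equation}
Conversely, \eqref{eq:fgx} makes $\Phi$ a minimum of linear functions, so it implies $\pi\in\FG$. Note that $\ell(\cdot,v)$ is $C$-Lipschitz when $|v|_\infty\le M$.

For an integer $k\geq1$, we split each cell into $k^d$ half-open cubes of side $1/k$, called \emph{$k$-cubes}.

\begin{lemma}\label{lem:fg}
{\ }
\begin{itemize}
\item[(i)] If $\pi\in\FG$, then $f(x)=|x|^2/2-\varphi(x)$ is convex and $x-\pi(x)\in\partial f(x)$ for all $x$.
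\item[(ii)] If $\pi\in\FG$, then $\sum_I\diam\pi(I)\le Ck^{d-1}$, where $I$ runs over the $k$-cubes of any one cell.
\item[(iii)] For $b\in\Delta_n$ there is $\alpha_0>0$ such that $b+\nabla u\in\FG$ whenever $u\in C^2(\R^d)$ and $|\nabla u|,\|D^2u\|\le\alpha_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\ell(a,\cdot)$ has gradient $a$ at $0$. Its Hessian is the covariance matrix of a random vector with values in $\{0,e_1,\ldots,e_d\}$, so $\ell(a,v)\le a\cdot v+|v|^2/2$. Together with \eqref{eq:fgx} this gives $f(y)-f(x)\ge(x-\pi(x))\cdot(y-x)$, which is (i).

Apply Lemma \ref{lem:osc} to the balls of radius $d/k$ about the centers of the $k$-cubes. The enlarged balls have bounded overlap and lie in a ball $B$ of radius $C$. Hence the sum in (ii) is at most $Ck^{d-1}(1+\Delta f(B))$. Since $\nabla f$ has oscillation at most $C$ on the doubled ball, integration against a cutoff function gives $\Delta f(B)\le C$.

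For $a$ in a compact neighborhood of $b$ in $\Delta_n$, the Hessian of $\ell(a,\cdot)$ is uniformly positive definite on the unit ball. By convexity, $\ell(a,v)-a\cdot v\ge c\min(|v|^2,|v|)$ for all $v$. On the other hand,
\[
u(x+v)-u(x)-\nabla u(x)\cdot v\le2\alpha_0\min(|v|^2,|v|).
\]
So for small $\alpha_0$, \eqref{eq:fgx} holds with $\varphi(x)=b\cdot x+u(x)$ and $\pi=b+\nabla u$.
\end{proof}

Part (iii) is invariant under translations of $\R^d$. A functionally generated portfolio can therefore be perturbed independently, and by a fixed amount, in every cell.

\subsection{Value relative to the log-optimal portfolio}
Under Assumption \ref{ass:b}, define $Z(t)\in\R^d$ by $Z_i(t)=(e^{\xi_i(t)}-1)e^{-\ell(b,\xi(t))}$. Every strategy satisfies
\begin{equation}\label{eq:ratio}
\frac{V_\pi(t)}{V_b(t)}=\prod_{s<t}\big(1+(\pi(s)-b)\cdot Z(s+1)\big).
\end{equation}
Each factor $1+y$ lies in $[e^{-2M},e^{2M}]$, and for such $y$,
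\begin{equation}\label{eq:log}
y-Cy^2\le\log(1+y)\le y-cy^2.
\end{equation}
We also have
\begin{equation}\label{eq:Z}
|Z(s+1)|\le C,\qquad\E_sZ(s+1)=0,\qquad\E_s|v\cdot Z(s+1)|\ge c|v|\quad(v\in\R^d).
\end{equation}
The second statement is the first order condition at the interior maximizer $b$. For the third, the identity $e^{\xi_i}-1=Z_i/(1-b\cdot Z)$ shows that $\xi\mapsto Z$ is a diffeomorphism onto its image. Thus $Z(s+1)$ has bounded support and a bounded conditional density, and a sufficiently thin slab has conditional probability at most $1/2$.

In particular, $V/V_b$ is a positive martingale for every strategy. It follows that
\begin{equation}\label{eq:numeraire}
\sup_t\frac{V(t)}{V_b(t)}<\infty\quad\text{a.s.},\qquad\Reg(t)=\E\log\frac{V^*(t)}{V_b(t)}.
\end{equation}

\section{Universality and the range}\label{sec:range}
In this section we prove Theorem \ref{thm:range}.

\subsection{The initial distribution}
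Let $A$ be a finite set of cells. The \emph{$k$-code} of $\pi\in\FG$ on $A$ is the array of integer vectors $\lfloor k(y-\pi(y))\rfloor$, where $y$ runs over the centers of the $k$-cubes in $A$. Within a cell, consider a row of $k$ centers parallel to $e_i$. The $i$th component of the code is nondecreasing along this row by Lemma \ref{lem:fg}(i), and its values lie in a fixed set of $2k+1$ integers. There are at most $\binom{3k}k\le8^k$ such sequences. Hence there are at most $8^{dk^d|A|}$ codes. Choose one portfolio for each code that occurs, and call the resulting set $\mathcal N(k,A)$.

Next we assign weights to the sets $A$, identifying cells with points of $\Z^d$. Choose $j\ge1$ with probability $2^{-j}$, and run $j$ steps of a random walk from $0$ whose step law is proportional to $e^{-|z|}$. Let $w(A)$ be the probability that the set of positions after steps $1,\ldots,j$ equals $A$. Define
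\[
\nu_0=\frac12\sum_{k\ge1}\sum_A2^{-k}w(A)\,\mathrm{Unif}(\mathcal N(k,A))+\frac12\,\mathrm{Unif}(\overline\Delta_n),
\]
where the last term is the uniform law on the constant-weighted portfolios. This measure depends only on $n$.

Let $A(t)$ be the set of cells visited before time $t$. It is connected if cells with $|z-z'|_\infty\le M$ are declared adjacent. Going around a spanning tree, starting at the cell of $x(0)$, lists $A(t)$ in at most $2R(t)$ steps. Therefore
\begin{equation}\label{eq:weight}
w(A(t))\ge e^{-CR(t)}.
\end{equation}

\subsection{Sufficiency}
Let $p_s$ be the conditional density of $x(s)$ given $\mathcal F_{s-1}$. It is bounded by $M$ and is supported in at most $(2M+1)^d$ cells.

\begin{lemma}\label{lem:occ}
There is a finite random variable $\Xi_0\ge0$ such that almost surely, for all $t,k\ge1$ and every union $B$ of $k$-cubes in $A(t)$,
\[
\sum_{s<t}1_B(x(s))\le2\sum_{1\le s<t}\int_Bp_s+Ck^dR(t)+\Xi_0 .
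\]
\end{lemma}

\begin{proof}
For fixed $B$, the process $\exp\sum_{1\le s<t}(1_B(x(s))-2\int_Bp_s)$ is a positive supermartingale with respect to $(\mathcal F_{t-1})$, because $1+(e-1)q\le e^{2q}$ for $q\ge0$. Average these processes over all $k$, $A$ and unions $B$ of $k$-cubes in $A$, with weights $2^{-k}w(A)2^{-k^d|A|}$. The average is a positive supermartingale starting at $1$, so its supremum $e^{\Xi_0}$ is almost surely finite. Bound the term indexed by $(k,A(t),B)$ by this supremum and use \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}(i)]
Fix $t$, $k$ and $\pi\in\FG$, and let $\pi'\in\mathcal N(k,A(t))$ have the same code as $\pi$. Let $\gamma$ equal $\sup_I|\pi-\pi'|$ on each $k$-cube $I$ in $A(t)$, and $0$ elsewhere. Then $\gamma\le2$, and on $I$ we have
\[
\gamma\le\diam\pi(I)+\diam\pi'(I)+\sqrt d/k.
\]
By Lemma \ref{lem:fg}(ii), the integral of $\gamma$ over any cell is at most $C/k$. Hence $\int\gamma p_s\le C/k$ for all $s$. Apply Lemma \ref{lem:occ} to $B=\{\gamma>\lambda\}$ and integrate over $\lambda\in(0,2)$ to get
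\[
\log\frac{V_\pi(t)}{V_{\pi'}(t)}\le C\sum_{s<t}\gamma(x(s))\le C\Big(\frac tk+k^dR(t)+\Xi_0\Big).
\]
By \eqref{eq:weight} and the bound on the number of codes, $\widehat V(t)\ge e^{-Ck^dR(t)}V_{\pi'}(t)$. Take the supremum over $\pi$ and choose $k=\lceil(t/R(t))^{1/n}\rceil$.
\end{proof}

\subsection{Necessity}
Whenever the market reaches a new place, we perturb $b$ there so as to profit from the next return. On later visits this perturbation is predictable, so its cost is only of second order.

\begin{proof}[Proof of Theorem \ref{thm:range}(ii)]
Fix $\rho\in(0,1]$. Call a time $s$ \emph{fresh} if $|x(s)-x(s')|>\rho$ for all $s'<s$, and let $F(t)$ be the number of fresh times before $t$. Join each point $x(s)$ that is not fresh to an earlier point within distance $\rho$. This arranges $x(0),\ldots,x(t-1)$ into $F(t)$ trees of total length at most $\rho t$. A tree of length $l$ meets at most $C(1+l)$ cells, so
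\begin{equation}\label{eq:fresh}
R(t)\le C(F(t)+\rho t).
\end{equation}

Let $\chi$ be smooth and supported in $B(0,1/2)$, with $\nabla\chi(0)=e_1$. Put
\[
u_t(x)=\alpha\rho^2\sum_{s<t\text{ fresh}}\sgn(Z_1(s+1))\,\chi\Big(\frac{x-x(s)}\rho\Big).
\]
The summands have disjoint supports, so $|\nabla u_t|\le C\alpha\rho$ and $\|D^2u_t\|\le C\alpha$. By Lemma \ref{lem:fg}(iii) we can fix $\alpha>0$, independent of $\rho$, so that $b+\nabla u_t\in\FG$.

The summand of a fresh time vanishes near all earlier points. Hence, for $s<t$,
\[
\nabla u_t(x(s))\cdot Z(s+1)=\nabla u_s(x(s))\cdot Z(s+1)+\alpha\rho\,|Z_1(s+1)|\,1_{\{s\text{ fresh}\}}.
\]
Both $u_s$ and the event $\{s\text{ fresh}\}$ are $\mathcal F_s$-measurable. By \eqref{eq:Z} and the strong law for bounded martingale differences, the sum of the right side over $s<t$ is almost surely at least $c\rho F(t)-o(t)$. Now \eqref{eq:ratio}, \eqref{eq:log} and \eqref{eq:fresh} give
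\[
\frac1t\log\frac{V^*(t)}{V_b(t)}\ge c_1\rho\frac{R(t)}t-C_1\rho^2-o(1),
\]
where $C_1\ge c_1>0$ do not depend on $\rho$. Maximizing over $\rho\in\{1/J,2/J,\ldots,1\}$ gives the lower bound $\frac{c_1^2}{4C_1}(R(t)/t)^2-C/J-o(1)$. Since $J$ is arbitrary, the result follows from \eqref{eq:numeraire}.
\end{proof}

\begin{remark}
Wong's hypothesis implies $R(t)=o(t)$, by tightness. His theorem is pathwise and needs no noise, so it is not contained in ours, but the average of the two initial distributions is universal under either set of hypotheses. Part (ii) needs some condition such as Assumption \ref{ass:b}. Indeed, if one stock always has the best return, then holding it has zero regret, although the range may grow linearly.
\end{remark}

\section{Gradients of convex functions in the plane}\label{sec:convex}
This section proves Theorem \ref{thm:convex}. All constants in it are absolute. For a square $Q$, we write $3Q$ for the concentric square with three times the side. For a smooth convex $f$ and an invertible affine map $L$ with linear part $DL$, define
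\[
\omega(f,L)=\diam\nabla(f\circ L)(3Q_0),\qquad\kappa(L)=\|(DL)^{-1}\|\,|\det DL|^{1/2},
\]
and call $\sigma(f,L)=\omega(f,L)\kappa(L)$ the \emph{cost} of $L$. Note that $\kappa(LL')\le\kappa(L)\kappa(L')$.

\subsection{One step of the decomposition}
A Calder\'on--Zygmund truncation leaves squares whose total cost is comparable to the original cost, which is not enough to iterate. However, the integral of $\det D^2f$ is bounded, so on most of these squares $f$ bends in essentially one direction. Cutting such a square into strips reduces its cost. Anisotropic refinement of convex functions is also used in approximation theory \cite{MC12}.

\begin{lemma}\label{lem:step}
Let $g$ be smooth and convex on $\R^2$, with $\nabla g(0)=0$ and $\diam\nabla g(3Q_0)\le1$. There are a $C$-Lipschitz map $u:\R^2\to\R^2$ with $|u|\le1$, and at most countably many triples $(L_i,P_i,Q_i)$, with the following properties.
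\begin{itemize}
\item[(i)] $L_i$ is an invertible affine map with $L_i(3Q_0)\subset3Q_0$, and $Q_i\subset Q_0$ is a dyadic square of side $r_i$. The polygons $P_i=Q_i\cap L_i(Q_0)$ have disjoint interiors.
\item[(ii)] $\nabla g=u$ on $Q_0\setminus\bigcup_iP_i$.
\item[(iii)] $|u-\nabla g(L_i(0))|\le Cr_i$ on $Q_i$, and $\sum_ir_i^2\le C$.
\item[(iv)] $\sum_i\sigma(g,L_i)\le1/18$.
\end{itemize}
\end{lemma}

\begin{proof}
We will choose an integer $J\ge2$ and then a number $\Lambda\ge12$. Until they are chosen, constants do not depend on them.

\emph{Truncation.} Call a closed dyadic subsquare $Q$ of $Q_0$, of side $r$, \emph{bad} if $\diam\nabla g(3Q)>\Lambda r$. Let $\mathcal Q$ be the family of maximal bad squares. If $Q\in\mathcal Q$ has center $y_Q$ and side $r=r_Q$, then $r<1/\Lambda$. Its ancestor of side $8r$ is not bad, so
\begin{equation}\label{eq:local}
\diam\nabla g(B_Q)\le8\Lambda r,\qquad\text{where }B_Q=B(y_Q,8r)\subset 3Q_0.
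\end{equation}
Let $E$ consist of $Q_0\setminus\bigcup\mathcal Q$ and the centers $y_Q$. We claim that $\nabla g$ is $8\Lambda$-Lipschitz on $E$. It suffices to consider $x,y\in E$ with $0<|x-y|\le1/4$. Take a dyadic square $S\ni x$ with side in $[4|x-y|,8|x-y|)$. If $x\notin\bigcup\mathcal Q$, then $S$ is not bad. If $x=y_Q$, then $|x-y|\ge r_Q/2$, so $S$ is a proper ancestor of $Q$ and again is not bad. As $y\in3S$, the claim follows.

Extend $\nabla g|_E$ by Kirszbraun's theorem and project onto the unit disc. This gives an $8\Lambda$-Lipschitz map $u$ with $|u|\le1$ and $u=\nabla g$ on $E$. By \eqref{eq:local},
\begin{equation}\label{eq:close}
|u(x)-\nabla g(y)|\le C\Lambda r_Q\qquad(x\in Q,\ y\in B_Q).
\end{equation}

\emph{Two packing bounds.} For $Q\in\mathcal Q$, Lemma \ref{lem:osc} gives $\int_{B(y_Q,12r)}\Delta g\ge c\Lambda r^2$. This ball lies in $3Q_0$, so the Hardy--Littlewood maximal function of $1_{3Q_0}\Delta g$ is at least $c\Lambda$ on $Q$. The divergence theorem gives $\int_{3Q_0}\Delta g\le12$. The weak type maximal inequality now yields
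\begin{equation}\label{eq:pack1}
\sum_{Q\in\mathcal Q}\Lambda r_Q^2\le C .
\end{equation}

Call $Q\in\mathcal Q$ \emph{thin} if $\nabla g(B_Q)$ lies in a strip of width $\Lambda r/J^2$, and \emph{thick} otherwise. The inradius of a planar convex body is at least a third of its width. So if $Q$ is thick, the convex hull of $\nabla g(B_Q)$ contains a disc $B(p_0,2\eta)$ with $\eta=c\Lambda r/J^2$. Let
\[
\tilde g(x)=g(x)-g(y_Q)-p_0\cdot(x-y_Q).
\]
On $B_Q$ we have $|\nabla\tilde g|\le8\Lambda r$ and $|\tilde g|\le64\Lambda r^2$. Taking the supremum of the tangent planes at points of $B_Q$, we obtain
\[
\tilde g(x)\ge2\eta|x-y_Q|-128\Lambda r^2,\qquad x\in\R^2.
\]
For $|p|\le\eta$, the function $\tilde g(x)-p\cdot(x-y_Q)$ therefore attains its minimum in $B'=B(y_Q,CJ^2r)$. Thus $\nabla g(B')\supset B(p_0,\eta)$, and $\int_{B'}\det D^2g\ge c\eta^2$.

If $\Lambda\ge CJ^2$, then $B'\subset3Q_0$, and the maximal function of $1_{3Q_0}\det D^2g$ is at least $c\Lambda^2/J^8$ on $Q$. By convexity, $\int_{3Q_0}\det D^2g$ is the area of $\nabla g(3Q_0)$, which is at most $C$. Hence
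\begin{equation}\label{eq:pack2}
\sum_{Q\text{ thick}}\Lambda r_Q^2\le CJ^8/\Lambda .
\end{equation}

\emph{Cutting.} A thick square $Q$ contributes the single triple $(L,Q,Q)$ with $L(y)=y_Q+ry$. Its cost is at most $8\Lambda r^2$ by \eqref{eq:local}.

For a thin square $Q$, choose orthonormal coordinates $(s,\tau)$ centered at $y_Q$ and a constant $p$ such that $|\partial_\tau g-p|\le\Lambda r/J^2$ on $B_Q$. In these coordinates $Q\subset[-r,r]^2$. Cut $[-r,r]^2$ into $J$ rectangles of width $h=2r/J$ and height $2r$, with centers $(s_j,0)$. Put $L_j(y)=(s_j+hy_1,2ry_2)$. Then $\kappa(L_j)=\sqrt J$ and $L_j(3Q_0)\subset B_Q$. The square $Q$ contributes the $J$ triples $(L_j,Q\cap L_j(Q_0),Q)$.

Let $\gamma(s)=\partial_sg(s,0)$. For $(s,\tau)\in L_j(3Q_0)$, convexity and thinness give
\begin{align*}
\partial_sg(s,\tau)\le\frac{g(s+h,\tau)-g(s,\tau)}h
&\le\frac{g(s+h,0)-g(s,0)}h+\frac{6\Lambda r^2}{J^2h}\\
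&\le\gamma(s_j+3h)+\frac{3\Lambda r}J .
\end{align*}
In the same way, $\partial_sg(s,\tau)\ge\gamma(s_j-3h)-3\Lambda r/J$. All the points used lie in $B_Q$. By telescoping and \eqref{eq:local},
\[
\sum_j\big(\gamma(s_j+3h)-\gamma(s_j-3h)\big)\le48\Lambda r.
\]
Since $\nabla(g\circ L_j)=(h\,\partial_sg,\,2r\,\partial_\tau g)\circ L_j$, we conclude that
\[
\sum_{j}\sigma(g,L_j)\le\sqrt J\Big(h\cdot54\Lambda r+J\cdot2r\cdot\frac{2\Lambda r}{J^2}\Big)\le\frac{C\Lambda r^2}{\sqrt J}.
\]

By \eqref{eq:pack1} and \eqref{eq:pack2}, the total cost is at most $C/\sqrt J+CJ^8/\Lambda$. Choose $J$ and then $\Lambda\geq CJ^2$ so that this is at most $1/18$. Properties (i) and (ii) hold by construction. Property (iii) follows from \eqref{eq:close} and $\sum_ir_i^2\le J$.
\end{proof}

\subsection{Atomic decomposition}
\begin{definition}
Let $L$ be an invertible affine map with $L(Q_0)\subset3Q_0$, and let $T\subset Q_0\cap L(Q_0)$ be a triangle. An \emph{atom} of shape $(L,T)$ is a function
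\[
a=|\det DL|^{-1/2}\,1_T\cdot(u\circ L^{-1}),
\]
where $u:\R^2\to\R^2$ is $1$-Lipschitz and $|u|\le1$.
\end{definition}

\begin{proposition}\label{prop:atoms}
Let $f$ be smooth and convex, with $|\nabla f|\le1$ on $3Q_0$. Then $\nabla f=\sum_j\lambda_ja_j$ in $L^2(Q_0;\R^2)$, where the $a_j$ are atoms, $\lambda_j\ge0$ and $\sum_j\lambda_j\le C$.
\end{proposition}

\begin{proof}
For a shape $(L,T)$ with $L(3Q_0)\subset3Q_0$, call $X=(\nabla f-\nabla f(L(0)))1_T$ a \emph{piece} of cost $\sigma=\sigma(f,L)$. If $\omega=\omega(f,L)$ vanishes, so does $X$. Otherwise let $g$ be $\omega^{-1}f\circ L$ minus its tangent plane at $0$. Then
\begin{equation}\label{eq:piece}
X=\omega\,(DL)^{-\top}(\nabla g\circ L^{-1})\,1_T,
\end{equation}
and in particular $\|X\|_2\le\sigma$. Lemma \ref{lem:step} applies to $g$ and gives, a.e.\ on $Q_0$,
\[
\nabla g=u+\sum_i\big(\nabla g(L_i(0))-u\big)1_{P_i}+\sum_i\big(\nabla g-\nabla g(L_i(0))\big)1_{P_i}.
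\]
Insert this in \eqref{eq:piece}. Each $T\cap L(P_i)$ is a convex polygon with at most eleven sides, and we split it into at most nine triangles.

The first term becomes $C\sigma$ times an atom. For the second, let $S_i$ be the homothety of $Q_0$ onto $Q_i$. The map $(\nabla g(L_i(0))-u)\circ S_i$ is $Cr_i$-Lipschitz and bounded by $Cr_i$ on $Q_0$. Composing with the projection onto $Q_0$ extends these bounds to $\R^2$. Since $|\det DS_i|^{1/2}=r_i$, the $i$th summand becomes at most nine atoms with affine map $LS_i$, each with coefficient $Cr_i^2\sigma$. In the third term, the $i$th summand becomes at most nine pieces with affine map $LL_i$, each of cost at most $\sigma\cdot\sigma(g,L_i)$.

A piece of cost $\sigma$ is thus a combination of atoms with total coefficient at most $C\sigma$, plus pieces of total cost at most $\sigma/2$. Cutting $Q_0$ along a diagonal writes $\nabla f$ as two atoms plus two pieces of cost at most $2$ each. Now iterate. The coefficients are bounded by a geometric series, and the remainder tends to $0$ in $L^2$.
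\end{proof}

\subsection{The maximal inequality}
\begin{proof}[Proof of Theorem \ref{thm:convex}]
By mollification we may restrict the supremum to smooth $f$ with $|\nabla f|\le1$ on $3Q_0$. Let $Y(L,T)$ be the supremum of $\langle a,W\rangle$ over atoms of shape $(L,T)$. By Proposition \ref{prop:atoms}, it suffices to show that $\E\sup Y(L,T)\le C\sqrt{\log H}$.

If $|\det DL|\le H^{-2}$, then $Y(L,T)\le H|\det DL|^{1/2}\le1$. The remaining shapes satisfy $\|(DL)^{-1}\|\le CH^2$. They form a bounded subset of $\R^{12}$ when parametrized by the coefficients of $L$ and the vertices of $T$. If two of them are within distance $\epsilon$, their atoms with the same $u$ differ by at most $CH^5\epsilon$ in $L^1$. Taking $\epsilon=H^{-6}$, we find a deterministic set $\mathcal S$ of at most $CH^{72}$ shapes with $\sup Y\le C+\max_{\mathcal S}Y$.

Fix a shape and put $\widetilde W=|\det DL|^{1/2}(1_TW)\circ L$ on $Q_0$, so that $\langle a,W\rangle=\langle u,\widetilde W\rangle$. The map $W\mapsto\widetilde W$ is a linear contraction of $L^2$. Hence $\widetilde W$ satisfies the same exponential moment bound as $W$, and $\|\widetilde W\|_2\le H$.

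Let $(\phi_j)_{j\ge1}$ be the orthonormal cosine basis of $L^2(Q_0;\R^2)$, ordered by frequency. Then $\sum_jj\langle u,\phi_j\rangle^2\le C\|u\|_{W^{1,2}(Q_0)}^2\le C$. By the Cauchy--Schwarz inequality,
\[
Y^2\le C\sum_j\frac{\langle\widetilde W,\phi_j\rangle^2}j\le C(1+\Sigma),\qquad\text{where }\Sigma=\sum_{j\le H^2}\frac{\langle\widetilde W,\phi_j\rangle^2}j .
\]
Let $\zeta_j$ be independent standard normal variables, independent of $W$. Then
\[
\E e^{\Sigma/4}=\E\exp\Big\langle\sum_{j\le H^2}\frac{\zeta_j\phi_j}{\sqrt{2j}},\widetilde W\Big\rangle
\le\E\exp\sum_{j\le H^2}\frac{\zeta_j^2}{4j}
=\prod_{j\le H^2}\Big(1-\frac1{2j}\Big)^{-1/2}\le CH .
\]
Jensen's inequality gives $\E\max_{\mathcal S}\Sigma\le4\log(CH^{73})$, and the theorem follows.
\end{proof}

\section{Sharp rates for two and three stocks}\label{sec:rates}
In Sections \ref{sec:upper} and \ref{sec:lower} we take $d\in\{1,2\}$ and impose both Assumptions \ref{ass:noise} and \ref{ass:b}. Put
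\[
\epsilon_1(m)=m^{-2/3},\qquad\epsilon_2(m)=\sqrt{\frac{\log m}m}.
\]
Roughly, $\epsilon_d(m)$ is the regret per period when a typical visited cell receives $m$ visits. Independence of the returns is not used before Section \ref{sec:walk}.

\subsection{Upper bound}\label{sec:upper}
\begin{proposition}\label{prop:upper}
For all integers $m\ge3$ and $t\ge1$,
\[
\Reg(t)\le C\big(t+m\,\E R(t)\big)\epsilon_d(m).
\]
\end{proposition}

\begin{proof}
\emph{Blocks.} For a cell $\Gamma$, let $\Gamma^+$ be the union of the $(2M+1)^d$ cells whose indices differ from that of $\Gamma$ by at most $M$ in each coordinate. Let $\tau_1<\tau_2<\cdots$ be the times of the visits to $\Gamma^+$. For $j\ge0$, the $j$th \emph{block} of $\Gamma$ is
\[
\{s<t:\ x(s)\in\Gamma,\ s=\tau_i+1\text{ for some }jm<i\le(j+1)m\}.
\]
Call it \emph{active} if $\tau_{jm+1}<t$. Every $s\in\{1,\ldots,t-1\}$ belongs to exactly one active block, and there are at most $C(t/m+R(t))$ active blocks.

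Split the logarithm of \eqref{eq:ratio} according to blocks and maximize over $\pi$ in each block separately. Time $0$ contributes at most $2M$. By \eqref{eq:numeraire}, it suffices to bound the contribution of an active block by $Cm\epsilon_d(m)$ in conditional expectation given $\mathcal F_{\tau_{jm+1}}$. For the rest of the proof, $\E$ denotes this conditional expectation.

\emph{Discretization.} Let $k=\lceil1/\epsilon_d(m)\rceil$ and $h=\lceil2Mmk^{-d}+\log m\rceil$. Then $k^d\le Cm$ and $h\le Cmk^{-d}$. For a $k$-cube $I\subset\Gamma$, let $N_I$ be the number of times $s$ in the block with $x(s)\in I$. Applying Assumption \ref{ass:noise} at the stopping times $\tau_i$ gives $\E e^{N_I}\le(1+2Mk^{-d})^m$. Hence $\E(N_I-h)_+\le e^{-h}\E e^{N_I}\le1/m$.

Keep the first $h$ times for each $I$, and let $K$ be the set of times kept. The discarded times contribute at most $C$ in expectation, and $\{s\in K\}\in\mathcal F_s$. For $v\in L^2(\Gamma;\R^d)$, let $\bar v$ be obtained by averaging $v$ over each $k$-cube, and put
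\[
S(v)=\sum_{s\in K}\bar v(x(s))\cdot Z(s+1),\qquad U(v)=\sum_{s\in K}\big(\bar v(x(s))\cdot Z(s+1)\big)^2 .
\]
We have $\sum_{s\in K}|\bar v(x(s))|^2\le hk^d\|v\|_2^2\le Cm\|v\|_2^2$. By \eqref{eq:Z} and the exponential supermartingale of Azuma and Hoeffding,
\begin{equation}\label{eq:subg}
U(v)\le Cm\|v\|_2^2,\qquad\E e^{S(v)}\le e^{Cm\|v\|_2^2}.
\end{equation}
By Lemma \ref{lem:fg}(ii), replacing $\pi$ by $\bar\pi$ changes the contribution of $K$ by at most $Chk^{d-1}\le Cm\epsilon_d(m)$. In view of \eqref{eq:log}, it remains to prove
\begin{equation}\label{eq:goal}
\E\sup_{\pi\in\FG}\big(S(\pi-b)-cU(\pi-b)\big)\le Cm\epsilon_d(m).
\end{equation}

\emph{The case $d=2$.} Drop the term $U$. We have $S(v)=\int_\Gamma v\cdot W$, where $W$ equals $k^2\sum_{s\in K,\,x(s)\in I}Z(s+1)$ on the $k$-cube $I$. In particular $|W|\le Cm$. Let $y$ be the center of $\Gamma$. By Lemma \ref{lem:fg}(i), $\pi(x)-b=(x-y-b)-\nabla f(x)$ a.e., where $f$ is convex and $|\nabla f|\le C$ on $y+4Q_0$. The first term does not depend on $\pi$, and its contribution has mean zero. By \eqref{eq:subg}, Theorem \ref{thm:convex} applies to $-W/(C\sqrt m)$ with $H=C\sqrt m$. This gives \eqref{eq:goal}.

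\emph{The case $d=1$.} We use chaining with a quadratic offset, as in \cite{LRS15}. On $\Gamma$, each $v=\pi-b$ differs from one fixed linear function by a monotone function with values in $[-1,1]$. The class of these $v$ therefore has $L^2$ metric entropy at most $C/\eta$ at scale $\eta$ \cite[Theorem 2.7.5]{VW96}. Take $\eta=m^{-1/3}$ and an $\eta$-net of cardinality at most $e^{C/\eta}$. Let $v_0$ be the net point nearest to $v$. Since $U(v)\ge\frac12U(v_0)-U(v-v_0)$,
\[
S(v)-cU(v)\le\Big[S(v_0)-\frac c2U(v_0)\Big]+S(v-v_0)+Cm\eta^2 .
\]
For a small constant $\lambda>0$ we have $e^{\lambda(y-cy^2/2)}\le1+\lambda y$ whenever $|y|\le C$. So for each net point, the exponential of $\lambda$ times the bracket has mean at most $1$. The maximum of the bracket over the net thus has mean at most $C/\eta$. By \eqref{eq:subg} and Dudley's entropy bound \cite[Corollary 2.2.8]{VW96},
\[
\E\sup_vS(v-v_0)\le C\sqrt m\int_0^\eta r^{-1/2}\,dr\le C\sqrt{m\eta}.
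\]
All three terms are at most $Cm^{1/3}=Cm\epsilon_1(m)$.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
\begin{proposition}\label{prop:lower}
Let $t\ge1$ and $m\ge4$. Suppose that for all $0\le s<t$ and all Borel $g\ge0$,
\begin{equation}\label{eq:green}
\E_s\sum_{s<s'<t}g(x(s'))\le m\int_{\R^d}g .
\end{equation}
Then $\Reg(t)\ge ct\,\epsilon_d(m)$.
\end{proposition}

\begin{proof}
Put $\delta=m^{-1/(d+2)}$ and $N=m\delta^d=\delta^{-2}\ge2$. Let $\theta$ be uniform on $[0,1)^d$ and independent of all the $\mathcal F_s$, and adjoin it to $\mathcal F_0$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$. For $z\in\Z^d$ and a smooth $\Z^d$-periodic function $v$, put
\[
y_z(s)=\frac{x(s)}\delta-z-\theta,\qquad F_z(v)=\sum_{s<t}\nabla(\chi v)(y_z(s))\cdot Z(s+1).
\]
Let $A_z=\sup\{F_z(v):\|v\|_{C^2}\le1\}$ and $A=\E\sum_zA_z$.

Given $v_z$ with $\|v_z\|_{C^2}\le1$, the function $u(x)=\alpha\delta^2\sum_z(\chi v_z)(x/\delta-z-\theta)$ satisfies $|\nabla u|\le C\alpha\delta$ and $\|D^2u\|\le C\alpha$. So $b+\nabla u\in\FG$ for all sufficiently small $\alpha$. Optimize over the $v_z$ and use \eqref{eq:ratio}, \eqref{eq:log} and \eqref{eq:numeraire} to get
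\[
\Reg(t)\ge\alpha\delta A-C\alpha^2\delta^2t .
\]
Taking $\alpha$ to be a small constant, we see that it suffices to prove
\begin{equation}\label{eq:A}
A\ge ct/\sqrt N\quad(d=1),\qquad A\ge ct\sqrt{(\log N)/N}\quad(d=2).
\end{equation}

\emph{Moments.} Fix $v$, and let $g=|\nabla(\chi v)|^2$ and $I=\int g$. Averaging over $\theta$ gives $\E\sum_zg(y_z(s))=I$ for each $s$. By \eqref{eq:green}, $\E_s\sum_{s<s'<t}g(y_z(s'))\le NI$. Since $F_z(v)$ is a sum of martingale differences, \eqref{eq:Z} and Burkholder's inequality give
\begin{equation}\label{eq:moments}
\begin{split}
\sum_z\E F_z(v)^2&\ge ctI,\\
\sum_z\E F_z(v)^4&\le C\sum_z\E\Big(\sum_{s<t}g(y_z(s))\Big)^2\le CtI\big(\|g\|_\infty+NI\big).
\end{split}
\end{equation}

\emph{The case $d=1$.} Take $v=1$. By H\"older's inequality and \eqref{eq:moments},
\[
A\ge\sum_z\E|F_z(1)|\ge\frac{(ct)^{3/2}}{(CtN)^{1/2}},
\]
which is \eqref{eq:A}.

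\emph{The case $d=2$.} We use a heat regularization of the Green function of the torus $\mathbb T^2$, a device familiar from the matching problem \cite{AST19}:
\[
G(x)=\sum_{j\in\Z^2\setminus\{0\}}\frac{e^{-|j|^2/N}}{|j|^2}\cos(2\pi j\cdot x).
\]
Summing coefficients and applying Parseval's identity, we find
\[
\|G\|_\infty+\|\nabla G\|_\infty\le C\sqrt N,\qquad\|G\|_2\le C,\qquad\|\nabla G\|_2^2\asymp\log N .
\]
For $v=G(\cdot-y)$ we therefore have $\|g\|_\infty\le CN$ and $I=I(y)\le C\log N$. Since $\int G\nabla G=0$, we also have $\int_{\mathbb T^2}I(y)\,dy\ge\|\chi\|_2^2\|\nabla G\|_2^2\ge c\log N$.

Let $h_z(y)=F_z(G(\cdot-y))$. Let $\mathfrak m$ be the product of the underlying probability, counting measure in $z$, and Lebesgue measure in $y\in\mathbb T^2$. By \eqref{eq:moments},
\begin{equation}\label{eq:h}
\int h^2\,d\mathfrak m\ge ct\log N,\qquad\int h^4\,d\mathfrak m\le CtN\log^2N .
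\end{equation}

For periodic $v$ of mean zero, $|F_z(v)|\le CA_z\|D^2v\|_\infty$. By the Hahn--Banach and Riesz theorems, on each path there are signed measures $\beta_{kl}$ on $\mathbb T^2$, of total variation at most $CA_z$, such that $F_z(v)=\sum_{k,l=1}^2\int\partial_{kl}v\,d\beta_{kl}$ for all such $v$. Consequently
\[
h_z=-4\pi^2\sum_{k,l}\mathcal R_{kl}(P*\beta_{kl}).
\]
Here $P$ is the probability density with Fourier coefficients $e^{-|j|^2/N}$, and $\mathcal R_{kl}$ is the operator with multiplier $j_kj_l/|j|^2$ for $j\ne0$ and $0$ for $j=0$. These periodic second order Riesz transforms are of weak type $(1,1)$ \cite{CZ54}, that is, $\lambda\,|\{|\mathcal R_{kl}\psi|>\lambda\}|\le C\|\psi\|_1$ for all $\lambda>0$. Hence $\lambda\,|\{y:|h_z(y)|>\lambda\}|\le CA_z$.

Summing over $z$ and taking expectations gives $\lambda\,\mathfrak m(|h|>\lambda)\le CA$. For every $\Lambda>0$ it follows that
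\[
\int h^2\,d\mathfrak m\le2\int_0^\Lambda\lambda\,\mathfrak m(|h|>\lambda)\,d\lambda+\frac1{\Lambda^2}\int h^4\,d\mathfrak m\le CA\Lambda+\frac{CtN\log^2N}{\Lambda^2}.
\]
Choose $\Lambda^2$ to be a large constant times $N\log N$. Comparison with \eqref{eq:h} gives $A\Lambda\ge ct\log N$, which is \eqref{eq:A}.
\end{proof}

\subsection{Independent returns}\label{sec:walk}
The facts about the range that we need are classical \cite{DE51,K73}. We include the short arguments for our setting.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Assumptions \ref{ass:noise} and \ref{ass:b} hold. For $t\ge2$, the constant-weighted portfolios $(1-1/t)b+a/t$ with $a\in\overline\Delta_n$ have $\nu_0$-mass at least $t^{-d}/2$. Each of them has value at least $V_b(t)/4$. Thus $\log(V_b(t)/\widehat V(t))\le C\log t$, and by \eqref{eq:numeraire} the expected regret of $\widehat\pi$ is $\Reg(t)+O(\log t)$.

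Let $q_s$ be the density of $x(s)-x(0)$. By the local limit theorem for bounded densities \cite[Theorem 19.1]{BR76}, the density of the centered and normalized sum converges uniformly to a Gaussian density. Hence $q_s\le Cs^{-d/2}$ for all $s\ge1$. If $\E\xi(1)=0$, then also $q_s\ge cs^{-d/2}$ on $[-1,1]^d$ for large $s$.

The volume of $\bigcup_{s<t}(x(s)+[-1,1]^d)$ lies between $R(t)$ and $3^dR(t)$. By Kingman's subadditive ergodic theorem, this volume divided by $t$ converges almost surely and in mean to a constant $\gamma\geq0$.

Suppose first that $d\le2$ and $\E\xi(1)=0$. Put $m(t)=\sum_{s=1}^ts^{-d/2}$, which has order $\sqrt t$ for $d=1$ and $\log t$ for $d=2$. Then \eqref{eq:green} holds with $m=Cm(t)$. For large $t$, a cell first entered before time $t$ receives in conditional mean at least $cm(t)$ visits during the next $t$ periods. There are only $2t$ visits before time $2t$, so $\E R(t)\le Ct/m(t)$. Proposition \ref{prop:lower}, together with Proposition \ref{prop:upper} for $m=\lceil m(t)\rceil+2$, gives
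\[
\Reg(t)\asymp t\,\epsilon_d(m(t)).
\]
These are the first two rates. Moreover $\gamma=0$, so $\widehat\pi$ is almost surely universal by Theorem \ref{thm:range}(i).

In the remaining cases, $\sum_s\mathbb P(|x(s)-x(0)|_\infty\le1)<\infty$. This follows from the bound on $q_s$ if $d\ge3$, and from Hoeffding's inequality if $\E\xi(1)\ne0$. Once entered, a cell therefore receives at most $C$ visits in conditional mean. Hence $t\le C\,\E R(t)$ and $\gamma>0$. Theorem \ref{thm:range}(ii) gives the almost sure lower bound. Apply it to $V_b\le V^*$ and use Fatou's lemma to get $\Reg(t)\ge ct$ for large $t$. Finally, $\Reg(t)\le2Mt$ by \eqref{eq:ratio}.
\end{proof}

\section{Conclusion and further problems}
In a noisy market, universality over $\FG$ does not require a limiting distribution of the market weights. It is enough that new cells are discovered at a vanishing rate. When a constant-weighted portfolio with positive weights is log-optimal, this condition cannot be weakened. For i.i.d.\ returns with equal growth rates the borderline case is three stocks, where the regret per period decays only like $\sqrt{\log\log t/\log t}$.

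The exponents $1/n$ and $2$ in Theorem \ref{thm:range} suffice for the criterion, but we do not claim that they are optimal. Our sharp rates use Assumption \ref{ass:b}.

\begin{problem}
Determine the optimal regret in terms of $t$ and $R(t)$ under Assumption \ref{ass:noise} alone.
\end{problem}

We have not studied the wealth distribution, which in stable markets satisfies a large deviation principle at speed $t$ \cite{W15}. A recurrent walk spends a time of order $\sqrt t$ or $\log t$ in a fixed cell, and this suggests a slower and random speed.

\begin{problem}
In the recurrent cases of Theorem \ref{thm:iid}, find the initial distributions for which the wealth distribution satisfies a large deviation principle, in the topology of local uniform convergence of generating functions, whose speed is the occupation time of a cell.
\end{problem}

\appendix
\section{}
The following estimate is standard. Here $\Delta f$ is the distributional Laplacian, which is a nonnegative measure.

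\begin{lemma}\label{lem:osc}
If $f:\R^d\to\R$ is convex, then for every open ball $B(y,r)$,
\[
\diam\partial f(B(y,r))\le C_d\,r^{1-d}\,\Delta f(B(y,4r)).
\]
\end{lemma}

\begin{proof}
Suppose first that $f$ is smooth. We may assume that $y=0$, $f(0)=0$ and $\nabla f(0)=0$. Then $f$ is nonnegative and nondecreasing along rays, and $f(x)\le x\cdot\nabla f(x)$. Write $B_r=B(0,r)$, and let $\mathrm{av}$ denote an average. Using convexity, the sub-mean value property and these facts in turn, we get
\[
\sup_{B_r}|\nabla f|\le\frac1r\sup_{B_{2r}}f\le\frac{3^d}r\,\mathrm{av}_{B_{3r}}f\le\frac{3^d}r\,\mathrm{av}_{\partial B_{3r}}f\le3^{d+1}\,\mathrm{av}_{\partial B_{3r}}\partial_\nu f .
\]
By the divergence theorem, the last expression equals $C_dr^{1-d}\int_{B_{3r}}\Delta f$.

For general $f$, apply this to mollifications of $f$. Their gradients converge to $\nabla f$ at every point of differentiability. Every subgradient is a convex combination of limits of gradients at nearby points of differentiability \cite[Theorem 25.6]{R70}, so the bound extends to $\partial f$.
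\end{proof}

\end{document}
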